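\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathcal G}
\newcommand{\Ex}{\mathcal E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\score}{\operatorname{sc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\hat}{\widehat}

\title{The Computational Cost of High-Dimensional\\ Multi-Index Regression with Independent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

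\begin{document}
\maketitle

\begin{abstract}
\noindent Oracle inequalities for multi-index models with $d$ indices and $s$ relevant variables out of $p$ rest on a search through about $p^s$ supports. For i.i.d.\ covariates we determine when this search is necessary. If the covariates are bounded, or if their characteristic function has a zero, consistent estimation takes of order $p^s$ statistical queries, even for $d=1$. For every other law with a positive density, $p^d$ queries are necessary and sufficient, with no non-degeneracy condition on the link. For a sum of multi-index functions with active dimensions $d_1,\dots,d_m$ the exponent is then exactly $s\wedge\lfloor\log_2(2^{d_1}+\dots+2^{d_m})\rfloor$, which is logarithmic in the width of a two-layer network. For unrestricted algorithms, the problem has the same time exponent as learning noisy parities over $\mathbb F_3$ of the corresponding size. We also find the best oracle inequality available with $p^t$ queries, for every $t$ and every covariate law. Its right-hand side is a modulus of continuity, which we evaluate for Gaussian and Laplace covariates.
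\end{abstract}

\section{Introduction}

In nonparametric regression one observes independent copies of a pair $(\X,Y)\in\R^p\times\R$ with
\begin{equation}
Y=F(\X)+\varepsilon,\qquad \E[\varepsilon\mid\X]=0,
\end{equation}
and seeks a function $H$ with small excess risk $\Ex(H)=\E[(H(\X)-F(\X))^2]$. When $p$ is much larger than the sample size, some structure is needed. The sparse multi-index model postulates
\begin{equation}\label{eq:mi}
F(x)\approx f(\Theta x),
\end{equation}
where $f$ is an unknown link function and $\Theta\in\R^{d\times p}$ has at most $s$ non-zero columns. Extending Alquier \& Biau (2013), Steffen (2023) proved an oracle inequality for a Gibbs posterior in this model. Its remainder is logarithmic in $p$, and its nonparametric rate depends on the active dimension $d$ instead of the sparsity $s$. The posterior, however, ranges over all supports, of which there are about $p^s$. We ask whether the cost of estimation is also governed by $d$.

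Fast methods are known under additional conditions. Marginal screening (Fan \& Lv, 2008) requires each relevant variable to have a marginal effect. The Stein-type estimators of Yang et al.\ (2017) require a non-degenerate average gradient or Hessian. For a fixed link and Gaussian covariates, the sample size needed by efficient single-index methods is described by the generative exponent, see Damian et al.\ (2024) and, for sparse indices, Chen et al.\ (2026). Latourelle-Vigeant \& Misiakiewicz (2026) treat multi-index models under spherical symmetry. Closest to us are Abbe et al.\ (2023) and Joshi et al.\ (2024). The latter show that, under a product design, locating the variables of a fixed sparse function takes of order $p^k$ statistical queries, where $k$ is the \emph{leap} of the function. This leaves open how large the leap of a multi-index function can be. It also does not give the risk attainable over a nonparametric class or under misspecification.

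We answer these questions for covariates that are i.i.d.\ with law $\mu$, and for the larger model
\begin{equation}\label{eq:sum}
F(x)\approx\frac1m\sum_{l=1}^m f_l(\Theta_lx),\qquad \Theta_l\in\R^{d_l\times p},
\end{equation}
with at most $s$ variables in total. Consistent estimation costs $p^\kappa$ queries for an integer $\kappa$, which we call the search exponent. Our main result states that, if $\mu$ has a positive density on $\R$ and characteristic function $\hat\mu$, then
\[
\kappa=\begin{cases}s\wedge\big\lfloor\log_2(2^{d_1}+\dots+2^{d_m})\big\rfloor&\text{if $\hat\mu$ has no zero},\\ s&\text{otherwise.}\end{cases}
\]
For every bounded design, $\kappa=s$. Thus, for Gaussian, Laplace, logistic or Student covariates, the model \eqref{eq:mi} costs $p^d$, and a two-layer network with $m$ units and unknown bounded activations costs at most $p^{1+\log_2m}$. In contrast, exhaustive search is optimal for every i.i.d.\ design covered by the boundedness assumption of Steffen (2023). Reductions to and from noisy parities carry this classification over to arbitrary algorithms.

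These statements are accompanied by risk bounds. For each $t$ we construct an estimator which is computed in $p^t$ times polynomially many steps in the sample size, and which satisfies
\[
\Ex(\hat F_t)\le C\,\omega_t\big(\text{approximation error}+\text{stochastic error}\big)
\]
with a modulus of continuity $\omega_t$. Statistical query algorithms cannot improve on this modulus with fewer than of order $p^{t+1}$ queries. For Gaussian and Laplace covariates it has the logarithmic and polynomial form, respectively, that is familiar from deconvolution (Fan, 1991).

Section~\ref{sec:est} describes the model class and the estimator. Section~\ref{sec:res} contains the results and Section~\ref{sec:proofs} their proofs.

\section{Construction of the estimator}\label{sec:est}

We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P^{\X})$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, the H\"older ball $\mathcal C^\alpha(\R^d)$ consists of all $f$ such that, for all $u,u'\in\R^d$,
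\[
\|D^jf(u)\|_{\rm op}\le1\quad(0\le j\le k),\qquad\|D^kf(u)-D^kf(u')\|_{\rm op}\le|u-u'|^{\alpha-k}.
\]
Fix $s\le p$ and $d_1,\dots,d_m\in[s]$, and put $d=\max_ld_l$. For $U\subseteq[p]$ let
\[
\G(U)=\Big\{x\mapsto\frac1m\sum_{l=1}^mf_l(\Theta_lx_U)\ \Big|\ f_l\in\mathcal C^\alpha(\R^{d_l}),\ \Theta_l\in\R^{d_l\times U},\ \|\Theta_l\|_{\rm op}\le1\Big\}.
\]
We regard $\G=\G([s])$ as a class of functions on $\R^s$. The model is $\G_p=\bigcup_{|U|=s}\G(U)$. Its elements are the \emph{placements} $G^\iota(x)=G(x_{\iota(1)},\dots,x_{\iota(s)})$ of functions $G\in\G$ along injections $\iota\colon[s]\to[p]$.

The class $\G$ is stable under multiplication by numbers in $[-1,1]$, under shifts and reflections, and under fixing or integrating out some of the variables. By the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence, hence in $L^2$ of any probability measure.

The estimator uses $3n$ observations, $n\ge2$. Its inputs are $s$, $m$, an integer $\bar\alpha\ge\alpha$, a tuning parameter $\lambda>0$ and a search order $t\in[s]$.

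\medskip\noindent\emph{Fits on small sets.} For $|U|\le s$ we define a prior $\pi_U$ on a finite dictionary $\mathcal H(U)$. First draw $(d'_1,\dots,d'_m)\in[s]^m$ and $R,M\in[n]$ uniformly. Then draw uniformly a function
\[
H(x)=\frac1m\sum_{l=1}^mq_l(\Theta_lx_U)
\]
of the following kind. The matrix $\Theta_l\in\R^{d_l'\times U}$ has entries in $n^{-2}\mathbb Z\cap[-1,1]$. The function $q_l$ vanishes outside $[-sR,sR)^{d'_l}$, which is divided into cubes of side $1/M$. On each cube, $q_l$ is a polynomial of degree less than $\bar\alpha$, expanded around the centre, with coefficients in $n^{-1}\mathbb Z\cap[-1,1]$. Different parameters count as different elements of $\mathcal H(U)$. The mode of the Gibbs posterior minimises
\[
\crit(H)=R_n(H)+\frac1\lambda\log\frac1{\pi_U(H)},\qquad R_n(H)=\frac1n\sum_{i=1}^n(Y_i-H(\X_i))^2.
\]
We compute an approximate mode $\hat H_U$ by enumerating the $n^{O(1)}$ values of $(d_l',\Theta_l)_l,R,M$. For each of them we minimise $R_n$ over real coefficients in $[-1,1]$ to accuracy $1/n$, which takes $n^{O(1)}$ projected gradient steps, and round the result. Rounding changes $H$ uniformly by $O(1/n)$. Hence the best of these candidates satisfies
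\begin{equation}\label{eq:opt}
\crit(\hat H_U)\le\min_{H\in\mathcal H(U)}\crit(H)+\frac Cn\Big(1+\frac1n\sum_{i=1}^n|Y_i|\Big).
\end{equation}

\medskip\noindent\emph{Scores.} For $x,x'\in\R^p$, let $x^V$ be $x$ with its coordinates in $V$ replaced by those of $x'$. For disjoint sets $A,T$ with $|A\cup T|\le s$ put
\[
D(x,x')=\sum_{V\subseteq T}(-1)^{|V|}\hat H_{A\cup T}(x^V),\qquad
\score(A,T)=\frac1n\sum_{i=n+1}^{2n}\big(2Y_iD_i-2^{-|T|}D_i^2\big),
\]
where $D_i=D(\X_i,\X_{n+i})$. The score measures the joint effect of the variables in $T$, given those in $A$.

\medskip\noindent\emph{Search.} We grow a tree of subsets of $[p]$ from the root $\emptyset$. At a node $A$ we score all $T\subseteq[p]\setminus A$ with $1\le|T|\le t\wedge(s-|A|)$. The children of $A$ are the sets $A\cup T$ for the $n$ highest scores, or all of these sets if there are fewer than $n$. Finally, $\hat F_t$ is the fit $\hat H_A$ with the smallest value of $\crit$ among all nodes $A$.

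The tree has at most $(s+1)n^s$ nodes. So $\hat F_t$ is computed in at most $p^tn^{C}$ arithmetic operations, where $C$ depends only on $s$, $m$ and $\bar\alpha$.

\section{Oracle inequalities and their cost}\label{sec:res}

\begin{assumption}\label{ass}~
\begin{enumerate}
\item The coordinates $X_1,\dots,X_p$ of $\X$ are i.i.d.\ with a law $\mu$ which is not a point mass.
\item We have $\|F\|_\infty\le1$ and $\E[\e^{|\varepsilon|/\sigma}\mid\X]\le2$ a.s.\ for some $\sigma>0$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. The letters $c,C$ denote positive constants which may change from line to line and depend only on $s,m,\alpha,\bar\alpha,\sigma$ and $\mu$.

For $H\in L^2$ let $H_U=\E[H(\X)\mid\X_U]$. We write $H=\sum_U\Pi_UH$ for the Hoeffding decomposition, that is, the orthogonal decomposition with $H_U=\sum_{V\subseteq U}\Pi_VH$. The variance carried by interactions of order at most $t$ is
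\[
\Var_t(H)=\sum_{1\le|U|\le t}\|\Pi_UH\|^2.
\]
In the spirit of Donoho \& Liu (1991), we describe the problem by a modulus of continuity.

\begin{defn}
For $0\le t\le s$ and $v\ge0$ let
\[
\omega_t(v)=\max\{\Var(G)\mid G\in\G,\ \Var_t(G)\le v\}.
\]
The \emph{search exponent} is $\kappa=\min\{t\mid\omega_t(0)=0\}$.
\end{defn}

Neither object depends on $n$ or $p$. Since $\omega_0(0)>0$ and $\omega_s(v)\le v$, we have $\kappa\in[s]$. For $\delta\in(0,1)$ the stochastic error is measured by
\[
r_n=\min_{R,M\in[n]}\Big(M^{-2\alpha}+\mathbb P(|X_1|\ge R)+\frac{(RM)^d\log n}n\Big)+\frac{\log(\e p/\delta)}n.
\]

\begin{thm}\label{thm:oracle}
Let $\lambda=\lambda_0n$ with a suitable $\lambda_0=\lambda_0(s,\bar\alpha,\sigma)>0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\Ex(\hat F_t)\le C\,\omega_t\Big(\min_{G\in\G_p}\Ex(G)+r_n\Big).
\end{equation}
If $t\ge\kappa$, then for every $G\in\G$ there is a number $v_G>0$, not depending on $n,p,\delta$, such that on the same event
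\begin{equation}\label{eq:local}
\Ex(\hat F_t)\le C\big(\Ex(G^\iota)+r_n\big)\qquad\text{for all $\iota$ with }\Ex(G^\iota)+r_n\le v_G.
\end{equation}
\end{thm}

For $t=s$, \eqref{eq:oracle} is an oracle inequality of the kind proved by Steffen (2023). To see that the modulus is the right one for $t<s$, we use the statistical query model of Kearns (1998), with a tolerance that scales with the second moment.

Let $Y\in\{-1,1\}$. A possibly randomised algorithm, which knows $\mu$ and $\G$, adaptively submits $Q$ bounded functions $q(x,y)$. For each one it receives an arbitrary number within $\tau\,\E[q(\X,Y)^2]^{1/2}$ of $\E[q(\X,Y)]$. Here $\tau^2$ plays the role of $\log(p)/n$. Let $\mathcal R(Q,\tau,a)$ be the minimax expected excess risk of such algorithms over all $F$ with $\min_{G\in\G_p}\Ex(G)\le a$.

\begin{thm}\label{thm:sq}
Let $\tau\in(0,1]$ and $a\in[0,1]$. There is a constant $C_\tau$, not depending on $p$, such that
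\begin{align*}
\mathcal R(Q,\tau,a)&\le C\,\omega_t(a+\tau^2)&&\text{if }1\le t\le s\text{ and }Q\ge C_\tau p^t,\\
\mathcal R(Q,\tau,a)&\ge c\,\omega_t(a+\tau^2)&&\text{if }0\le t<s\text{ and }1\le Q\le c\tau^2p^{t+1}.
\end{align*}
\end{thm}

We have $\omega_t(v)\to\omega_t(0)$ as $v\to0$, see Lemma~\ref{lem:mod}. So in the well-specified model, of order $p^\kappa$ queries of constant tolerance are necessary and sufficient to reach any small fixed risk. It remains to find $\kappa$.

\begin{defn}
The law $\mu$ is \emph{resonant} if $\E[\e^{zX_1}]=0$ for some $z\in\mathbb C$ for which $x\mapsto\e^{zx}$ is bounded on the support of $\mu$.
\end{defn}

If the support is $\R$, this says that the characteristic function $\hat\mu$ has a real zero. The following theorem is our main result.

\begin{thm}\label{thm:kappa}~
\begin{enumerate}
\item[(a)] If $\mu$ is resonant, then $\kappa=s$. Every $\mu$ with bounded support is resonant.
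\item[(b)] Let $\mu$ be non-resonant and have a Lebesgue density. If its support is $\R$, then
\[
\kappa=s\wedge\big\lfloor\log_2(2^{d_1}+\dots+2^{d_m})\big\rfloor.
\]
If $m=1$, the conclusion $\kappa=d$ also holds when the support is a half-line.
\end{enumerate}
\end{thm}

We add four comments. \textbf{1)} For the model \eqref{eq:mi} and densities whose support is an interval, the classification is complete: the exponent is either $d$ or $s$. Gaussian, Laplace, logistic, Student and gamma laws are non-resonant. Uniform and Bernoulli laws are resonant, and so is $\frac12\mathrm N(-1,1)+\frac12\mathrm N(1,1)$. \textbf{2)} Regarded as one multi-index function, \eqref{eq:sum} can have active dimension $\sum_ld_l$. Its statistical rate is governed by $\max_ld_l$ and its cost by the intermediate quantity $\log_2\sum_l2^{d_l}$. \textbf{3)} The estimator does not use $\mu$, $\alpha$ or the $d_l$. But whereas an unknown active dimension is statistically free, each further dimension that one wishes to cover costs a factor $p$, until $p^s$ is reached. \textbf{4)} Truncating a Gaussian law makes $\kappa$ jump to $s$. The modulus itself is stable: $\Var(G)$ and $\Var_t(G)$ are expectations of bounded functions of $2s$ i.i.d.\ variables, hence Lipschitz in $\mu$ for the total variation distance. A remote truncation therefore matters only at high accuracy.

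\medskip
We turn to unrestricted algorithms. They may use exact real arithmetic, elementary functions, fixed real constants, and draws from $\mu$ and from the uniform law, all at unit cost. Each observation costs $p$ steps. The \emph{time exponent} of a problem is the infimum of all $b\ge1$ such that, for every fixed accuracy parameter, some algorithm solves it with probability at least $2/3$ in $O(p^b)$ steps. For regression, the time includes one evaluation of the output.

The \emph{noisy $k$-parity problem} with accuracy parameter $\eta>0$ is the following. A vector $a\in\mathbb F_3^p$ has between $1$ and $k$ non-zero entries. It is to be found from independent copies of $(b,\,a\cdot b+e)$, where $b$ is uniform on $\mathbb F_3^p$. The noise $e\in\mathbb F_3$ is independent of $b$, and its unknown law satisfies $|\E\zeta^e|\ge\eta$, where $\zeta=\exp(2\pi i/3)$. Let $\gamma_k\le k$ be the time exponent of this problem. Exponents of this type are believed to grow linearly in $k$; over $\mathbb F_2$, Valiant (2015) reaches about $0.8k$.

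\begin{thm}\label{thm:lpn}
Consider responses with $|Y|\le1$ and an accuracy parameter $\epsilon>0$.
\begin{enumerate}
\item[(a)] In each case of Theorem~\ref{thm:kappa}, the problem of achieving $\Ex(\hat F)\le\epsilon$ for all $F\in\G_p$ has time exponent exactly $\gamma_\kappa$.
\item[(b)] Let $\mu$ be any law with a Lebesgue density and let $C_0\ge1$ be arbitrary. The problem of achieving $\Ex(\hat F)\le C_0\min_{G\in\G_p}\Ex(G)+\epsilon$ for all $F$ has time exponent at least $\gamma_s$.
\end{enumerate}
\end{thm}

By (b), an oracle inequality with any finite leading constant is at least as hard as noisy $s$-parity, even for a Gaussian single-index model. The next theorem shows what takes its place at lower cost.

\begin{thm}\label{thm:rates}
Let $m=1$ and $d\le t<s$. The following holds for all sufficiently small $v>0$.
\begin{enumerate}
\item[(a)] If $\mu=\mathrm N(0,1)$, then $c\log(1/v)^{-\alpha}\le\omega_t(v)\le C\log(1/v)^{-\alpha}$.
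\item[(b)] If $\hat\mu(\xi)=(1+\xi^2)^{-\beta/2}$ with $\beta\in\{2,4,\dots\}$, where $\beta=2$ is the Laplace law, then
\[
c\,v^{\frac\alpha{\alpha+\beta(s-t)}}\le\omega_t(v)\le\log(1/v)^C\,v^{\frac\alpha{\alpha+\beta(s-t)}}.
\]
\end{enumerate}
\end{thm}

For Laplace covariates, every additional factor $p$ in the budget thus improves the power in the oracle inequality. For Gaussian covariates, the worst-case rate stays logarithmic until the search is exhaustive. The functions which cause these losses change with $v$. For a fixed regression function we recover the rate of Steffen (2023), up to logarithms.

\begin{cor}\label{cor}
Let $\mu$ be as in Theorem~\ref{thm:kappa}(b), with $\E\e^{b|X_1|}<\infty$ for some $b>0$. For every $G\in\G$ there is a constant $C_G$ such that the following holds. If $F$ is a placement of $G$, $t\ge\kappa$ and $n\ge C_G\log(\e p/\delta)$, then with probability at least $1-\delta$,
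\[
\Ex(\hat F_t)\le C\bigg(\Big(\frac{(\log n)^{d+1}}n\Big)^{\frac{2\alpha}{2\alpha+d}}+\frac{\log(\e p/\delta)}n\bigg).
\]
\end{cor}

In particular, under these designs every sparse single-index function is estimated at this rate at a cost linear in $p$.

\begin{rem}
We treat $s$ and $m$ as fixed; the constants and the power of $n$ in the running time grow with them. Theorem~\ref{thm:sq} shows that the modulus in \eqref{eq:oracle} is optimal, but does not address the nonparametric part of $r_n$ inside it. The lower bounds use bounded responses, as the conditional moment assumption of Steffen (2023) permits. We do not claim them for noise that is independent of $\X$. Dependent covariates, and half-line designs with $m>1$, are not classified here.
\end{rem}

\section{Proofs}\label{sec:proofs}

We first collect three lemmata, whose proofs are in Section~\ref{sec:aux}. Let $\E_j$ denote integration over the $j$-th variable and put $\Delta_T=\prod_{j\in T}(I-\E_j)$. This is an orthogonal projection, and for disjoint $A,T$,
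\begin{equation}\label{eq:delta}
\Delta_TH_{A\cup T}=\sum_{V\subseteq A}\Pi_{V\cup T}H.
\end{equation}
We abbreviate $\ell=\log(\e p/\delta)$.

\begin{lem}\label{lem:mod}~
\begin{enumerate}
\item[(a)] For $x\ge0$ and $v>0$ we have $\omega_t(x)\le(1\vee\frac xv)\,\omega_t(v)$ and $\omega_t(v)\ge c(v\wedge1)$. Moreover, $\omega_t(v)\to\omega_t(0)$ as $v\to0$.
\item[(b)] For $G\in\G$ and $A\subseteq[s]$,
\[
\|G-G_A\|^2\le2\,\omega_t(V_t(G,A)),\qquad\text{where}\quad V_t(G,A)=\sum_{T\subseteq[s]\setminus A,\ 1\le|T|\le t}\|\Delta_TG_{A\cup T}\|^2.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:bern}
Let $\X'$ be a copy of $\X$, independent of $(\X,Y)$. Suppose that $D=D(\X,\X')$ and $Z=Z(\X,\X',Y)$ satisfy $|D|\le B$ and $|Z|\le B|D|(1+|\varepsilon|)$. For every $b>0$ there is $\lambda_0=\lambda_0(b,B,\sigma)>0$ such that the mean $\bar Z$ of $n$ independent copies of $Z$ satisfies
\[
\mathbb P\Big(|\bar Z-\E Z|>b\,\E D^2+\frac x{\lambda_0n}\Big)\le2\e^{-x},\qquad x>0.
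\]
\end{lem}

\begin{lem}\label{lem:fit}
Let $\lambda=\lambda_0n$ with a suitable $\lambda_0(s,\bar\alpha,\sigma)$. With probability at least $1-\delta/2$, for all $U,U'$ of size at most $s$ and all $G\in\G(U)$,
\begin{align}
\|\hat H_U-F_U\|^2&\le C(\|G-F_U\|^2+r_n),\label{eq:fit1}\\
\Ex(\hat H_{U'})&\le C(\Ex(G)+r_n)\qquad\text{if }\crit(\hat H_{U'})\le\crit(\hat H_U).\label{eq:fit2}
\end{align}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:oracle} and Corollary~\ref{cor}}

Growing a set of variables by groups of bounded size is the principle behind the leap of Abbe et al.\ (2023) and Joshi et al.\ (2024). We combine it with Lemma~\ref{lem:mod}(b).

Condition on the first $n$ observations. Fix a pair $(A,T)$ and put $U=A\cup T$, $h=\Delta_T\hat H_U$ and $\phi_{A,T}=\Delta_TF_U$. Hoeffding components of $\hat H_U$ whose index set does not contain $T$ cancel in $D$, so that $D=\sum_{V\subseteq T}(-1)^{|V|}h(\X^V)$. The summands are orthogonal because $\E_jh=0$ for $j\in T$. Hence $\E[D\mid\X]=h(\X)$ and $\E D^2=2^{|T|}\|h\|^2$. The score therefore has mean
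\[
2\langle\phi_{A,T},h\rangle-\|h\|^2=\|\phi_{A,T}\|^2-\|\phi_{A,T}-h\|^2.
\]
There are at most $(2\e p)^s$ pairs. By Lemma~\ref{lem:bern}, with probability at least $1-\delta/2$ every score is within $\frac18\|h\|^2+C\ell/n$ of its mean. Since $\|\phi_{A,T}-h\|\le\|F_U-\hat H_U\|$, this gives
\begin{equation}\label{eq:score}
\tfrac12\|\phi_{A,T}\|^2-2\|\hat H_U-F_U\|^2-\frac{C\ell}n\le\score(A,T)\le2\|\phi_{A,T}\|^2+\frac{C\ell}n.
\end{equation}
We work on the intersection of this event with that of Lemma~\ref{lem:fit}.

Let $G\in\G_p$ and $v=\Ex(G)+r_n$. After relabelling the variables, $G\in\G([s])$. Let $A$ be a largest node of the tree contained in $[s]$, and let $T\subseteq[s]\setminus A$ with $1\le|T|\le t$. Then $T$ was scored at $A$ and not kept, so $n$ other sets $T'$ have at least the same score. By \eqref{eq:delta}, the functions $\phi_{A,T'}$ are projections of $F$ onto mutually orthogonal subspaces. One of them thus has $\|\phi_{A,T'}\|^2\le1/n$, and \eqref{eq:score} yields $\score(A,T)\le C\ell/n$.

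Next, $G_U\in\G(U)$ and $\|G_U-F_U\|^2\le\Ex(G)$, so \eqref{eq:fit1} gives $\|\hat H_U-F_U\|^2\le Cv$. The lower bound in \eqref{eq:score} now shows $\|\phi_{A,T}\|^2\le Cv$, whence $\|\Delta_TG_{A\cup T}\|^2\le Cv$. Summing over $T$, we get
\begin{equation}\label{eq:V}
V_t(G,A)\le Cv.
\end{equation}
Applying \eqref{eq:fit2} to $G_A\in\G(A)$, and then Lemma~\ref{lem:mod}(b), we obtain
\begin{equation}\label{eq:final}
\Ex(\hat F_t)\le C\big(v+\|G-G_A\|^2\big)\le C\big(v+\omega_t(V_t(G,A))\big).
\end{equation}
We also have $\Ex(\hat F_t)\le C$, since the dictionaries are uniformly bounded. Now \eqref{eq:oracle} follows from \eqref{eq:V} and Lemma~\ref{lem:mod}(a).

For \eqref{eq:local}, note that $V_t(G,\cdot)$ takes finitely many values. If $v_G$ is small enough, $v\le v_G$ and \eqref{eq:V} force $V_t(G,A)=0$. As $\omega_t(0)=0$ for $t\ge\kappa$, \eqref{eq:final} gives the claim.

Corollary~\ref{cor} follows from \eqref{eq:local} by taking $R=\lceil C\log n\rceil$ and $M=\lceil(n/(\log n)^{d+1})^{1/(2\alpha+d)}\rceil$ in $r_n$.\hfill$\square$

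\subsection{Proof of Theorem~\ref{thm:sq}}

\emph{Upper bound.} Take a finite $\tau$-net in $\G(U)$; its size is bounded independently of $p$. Put $e(H)=\|H-F_U\|^2$. For all $H,H'$ in the net, query $(y-H)^2-(y-H')^2$. The answer $\hat q(H,H')$ differs from $e(H)-e(H')$ by at most
\[
4\tau\|H-H'\|\le\tfrac12\big(e(H)+e(H')\big)+16\tau^2.
\]
Let $\hat H_U$ minimise $\max_{H'}\hat q(\cdot,H')$. For every $H_0$ in the net,
\[
\tfrac12e(\hat H_U)-\tfrac32e(H_0)-16\tau^2\le\hat q(\hat H_U,H_0)\le\max_{H'}\hat q(H_0,H')\le\tfrac32e(H_0)+16\tau^2.
\]
So \eqref{eq:fit1} holds with $\tau^2$ in place of $r_n$. As the score we use the answer to the query $2yh-h^2$ with $h=\Delta_T\hat H_U$. Its error is at most $C\tau\|h\|\le\frac18\|h\|^2+C\tau^2$, so \eqref{eq:score} holds with $\tau^2$ in place of $\ell/n$.

Grow the tree with $\lceil\tau^{-2}\rceil$ children per node. Select among the fits at its nodes by the same pairwise comparison, now with $e=\Ex$. This takes at most $C_\tau p^t$ queries, and the proof of Theorem~\ref{thm:oracle} bounds the risk by $C\omega_t(a+\tau^2)$.

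\medskip\noindent\emph{Lower bound.} We use the second moment argument of Blum et al.\ (1994). Let $v=(a\vee\tau^2)/16$. For $G\in\G$ write $G=\E G+L+H$ with $H=\sum_{|U|>t}\Pi_UG$. We can choose $G$ such that
\begin{equation}\label{eq:hard}
\|L\|^2\le v,\qquad\|H\|^2\ge c\,\omega_t(v).
\end{equation}
Indeed, if $\omega_t(v)\ge2v$, take a maximiser in the definition of $\omega_t(v)$. Otherwise take $\sqrt vG_0$ for a fixed $G_0\in\G$ with $\Pi_{[s]}G_0\ne0$. Such a $G_0$ is given by a small multiple of the real or the imaginary part of $\exp(i\xi\sum_{j\le s}x_j)$, where $|\hat\mu(\xi)|<1$.

Put $b=3^{-s}/2$ and let $\iota$ be a uniformly random injection. Set $F=bG^\iota$ if $a\le\tau^2$, and $F=b(G-L)^\iota$ otherwise. In both cases $F$ is within squared distance $a$ of $\G_p$. Since $\|\Pi_UG\|_\infty\le2^{|U|}$, we have $|F|\le1/2$. For any fixed $g\in L^2$, the Cauchy--Schwarz inequality gives
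\begin{equation}\label{eq:second}
\E_\iota\langle H^\iota,g\rangle^2\le\|H\|^2\sum_{U\subseteq[s],\,|U|>t}\E_\iota\|\Pi_{\iota(U)}g\|^2\le Cp^{-t-1}\|H\|^2\|g\|^2,
\end{equation}
because $\iota(U)$ is uniform on $\binom p{|U|}$ sets.

Write a query as $q_0(x)+yq_1(x)$. Its mean is $\E q_0+\langle F,q_1\rangle$, and its second moment is at least $\E[(1-F^2)q_1^2]\ge\frac34\|q_1\|^2$. The default answer $\E q_0+b\,\E G\,\E q_1$ does not depend on $\iota$. Its error is at most $\frac\tau4\|q_1\|+|\langle H^\iota,q_1\rangle|$, so it is admissible if $|\langle H^\iota,q_1\rangle|\le\frac\tau2\|q_1\|$. Let the oracle give it whenever it is admissible.

Fix the random seed of the algorithm and run it with default answers. Its queries and its output $\hat F$ are then independent of $\iota$, and we may clip $\hat F$ to $[-1,1]$. Note that $c\tau^2\le\|H\|^2\le1$ by \eqref{eq:hard} and Lemma~\ref{lem:mod}(a). By \eqref{eq:second} and Markov's inequality, with probability at least $1-C(Q+1)\tau^{-2}p^{-t-1}\ge1/2$ all default answers are admissible and $|\langle H^\iota,\hat F\rangle|\le\frac b2\|H\|^2$. Since $\langle H^\iota,F\rangle=b\|H\|^2$, on this event
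\[
\|\hat F-F\|^2\ge\tfrac14b^2\|H\|^2\ge c\,\omega_t(v)\ge\tfrac c{32}\,\omega_t(a+\tau^2).
\]
Averaging over $\iota$ and the seed completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:kappa}}\label{sec:kappa}

Let $J$ be the convex hull of the support of $\mu$.

\medskip\noindent\emph{Part (a).} Let $z$ be as in the definition of resonance. Then $\e^{zx}$ is bounded on $J$. For $k\le s$, $\theta\in\mathbb C$ with $|\theta|\le1$, and a small $c_0>0$, the function
\begin{equation}\label{eq:res}
c_0\Re\Big(\theta\prod_{j\le k}\e^{zx_j}\Big)
\end{equation}
agrees on $J^s$ with an element of $\G$. Indeed, it equals $c_0\Re(\theta\e^{z\sqrt ku})$ with $u=k^{-1/2}\sum_{j\le k}x_j$. We multiply this link by a smooth cut-off which is one on $\sqrt kJ$ and zero at distance more than one from that interval; all derivatives of the product are bounded. For $k=s$, the function \eqref{eq:res} is annihilated by every $\E_j$, and it is non-zero for $\theta=1$ or $\theta=i$. Hence $\omega_{s-1}(0)>0$.

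If $\mu$ has bounded support, $z\mapsto\E\e^{zX_1}$ is entire of order at most one. If it had no zero, it would equal $\e^{bz}$ for some $b$ by Hadamard's factorisation theorem, and $X_1$ would have variance zero. So $\mu$ is resonant.

\medskip\noindent\emph{Part (b), lower bound.} Let $1\le k\le s$ with $2^k\le\sum_l2^{d_l}$. Choose $\varphi\in\R$ with $\E\cos(X_1+\varphi)=0$ and put $y_j=x_j+\varphi$. Then
\begin{equation}\label{eq:cos}
\prod_{j\le k}\cos y_j=2^{1-k}\sum_{\nu\in\{-1,1\}^{k-1}}\cos(\nu_1y_1+\dots+\nu_{k-1}y_{k-1}+y_k).
\end{equation}
Assume $d_1\ge\dots\ge d_m$. List the sign vectors $\nu$ lexicographically, and cut the list into consecutive blocks of lengths $2^{d_1-1},2^{d_2-1},\dots$ until it is exhausted. Each block is preceded by a multiple of $2^{d_l-1}$ entries, so within the $l$-th block only the last $d_l-1$ signs can vary. The vectors $(\nu,1)$ of this block therefore span at most $d_l$ dimensions. Hence a small multiple of \eqref{eq:cos} lies in $\G$. It is non-zero in $L^2$ and annihilated by $\E_1,\dots,\E_k$, so $\omega_{k-1}(0)>0$.

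\medskip\noindent\emph{Part (b), upper bound.} After a shift and a reflection, $J=\R$ or $J=[0,\infty)$. We need two further lemmata. The first is the dual form of the Tauberian theorems of Wiener (1932) for the line and of Nyman (1950) for the half-line; for the latter see also Dales (2000, Section 4.7). In statistics, Wiener's theorem is the classical criterion for bounded completeness of a location family, cf.\ Mattner (1993).

\begin{lem}[Wiener, Nyman]\label{lem:wiener}
Let $J=\R$ or $J=[0,\infty)$, and let $\rho\in L^1(\R)$ have essential support $J$. Suppose that $\int\e^{zy}\rho(y)\,\dd y\neq0$ for all $z\in\mathbb C$ for which $\e^{zy}$ is bounded on $J$. If $\phi$ is bounded and continuous on $J$ and $\int\phi(x+y)\rho(y)\,\dd y=0$ for all $x\in J$, then $\phi=0$.
\end{lem}

The second is a uniqueness theorem, proved in Section~\ref{sec:aux}. Logarithmic bounds of this kind occur for sums of powers of linear forms, in the Waring rank of $x_1\cdots x_k$ (Ranestad \& Schreyer, 2011) and in polynomial identity testing (Agrawal et al., 2013). We need the exact bound for arbitrary bounded summands of any dimension.

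\begin{lem}\label{lem:unique}
Let $h=h_1+\dots+h_m$ on $\R^s$, where $h_l$ is a bounded function of $d_l$ linear forms. If $h$ vanishes at every vector with at most $\log_2\sum_l2^{d_l}$ non-zero coordinates, then $h=0$.
\end{lem}

Let $k=\lfloor\log_2\sum_l2^{d_l}\rfloor$. We may assume $k<s$. Let $G\in\G$ with $\Var_k(G)=0$, and put
\[
h(x)=\E\,G(x+\X_{[s]})-\E G.
\]
For $|B|\le k$, the continuous function $G_B$ equals $\E G$ almost surely, hence everywhere on $J^B$. As $J+J\subseteq J$, every $x\in J^s$ supported in $B$ satisfies
\[
h(x)=\E\,G_B(x_B+\X_B)-\E G=0.
\]
Now $h$ is a sum of bounded functions of $\Theta_1x,\dots,\Theta_mx$. If $J=\R$, Lemma~\ref{lem:unique} gives $h=0$. If $J=[0,\infty)$ and $m=1$, then $k=d$. By Carath\'eodory's theorem for cones, for each $x\in J^s$ there is $x'\in J^s$ with at most $d$ non-zero coordinates and $\Theta_1x'=\Theta_1x$. So $h=0$ on $J^s$ in both cases.

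Finally, $h=\mathcal T_1\cdots\mathcal T_s(G-\E G)$, where $\mathcal T_j\phi(x)=\E\phi(x+X_je_j)$ and $e_j$ is the $j$-th unit vector. By Lemma~\ref{lem:wiener}, applied along each line in direction $e_j$, the operator $\mathcal T_j$ is injective on the bounded continuous functions on $J^s$. Thus $G=\E G$ on $J^s$, and $\omega_k(0)=0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lpn}}

We use two elementary facts. The law of an $\mathbb F_3$-valued variable $y$ is determined by $w=\E\zeta^y$ through $\mathbb P(y=j)=\frac13(1+2\Re(\zeta^{-j}w))$, and every $|w|\le1/2$ occurs. Factors polylogarithmic in $p$ do not affect time exponents.

\medskip\noindent\emph{From parities to regression.} Parities have been embedded into continuous designs by Klivans \& Kothari (2014), and periodic links are a known source of hardness (Song et al., 2021). Our embedding is adapted to $\mu$.

Let $\psi\colon\R\to\mathbb C$ satisfy $\E\psi(X_1)=0$, $\|\psi\|>0$ and $|\psi|\le1/2$ on the support of $\mu$. Consider a noisy $k$-parity whose secret $a$ has support $S$, and put $\theta=\E\zeta^e$. Draw $\nu\in\{-1,1\}^p$ and $y_0\in\mathbb F_3$ uniformly. Convert each observation $(b,y)$ into $(\X,Y)$ by drawing the $X_j$ independently with $\mu$-densities $1+2\Re(\zeta^{-\nu_jb_j}\psi)$, using rejection sampling, and setting $Y=c_0\Re\zeta^{y+y_0}$.

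Then $\X\sim\mu^{\otimes p}$. Given $\X$, the $b_j$ are independent with $\E[\zeta^{\nu_jb_j}\mid\X]=\psi(X_j)$. If $\nu$ agrees with $a$ on $S$, the regression function is therefore
\[
F(x)=c_0\Re\Big(\zeta^{y_0}\theta\prod_{j\in S}\psi(x_j)\Big).
\]
The average of $(\Re(\zeta^{y_0}w))^2$ over $y_0$ is $|w|^2/2$. So with probability at least $2^{-k}/3$, the function $F$ has this form and $\|F\|^2\ge v_0:=\frac12c_0^2\eta^2\|\psi\|^{2k}$. We choose $\psi$ as follows.
\begin{itemize}
\item For (a) with resonant $\mu$, let $k=s$ and let $\psi$ be a small multiple of $\e^{zx}$. Then $F\in\G_p$ for small $c_0$, by \eqref{eq:res}.
\item For (a) with non-resonant $\mu$, let $k=\kappa$ and $\psi(x)=\frac12\cos(x+\varphi)$. Then $F\in\G_p$ for small $c_0$, by \eqref{eq:cos}.
\item For (b), let $k=s$ and $\psi=\psi_\xi$, where $\psi_\xi(x)=\frac14(\e^{i\xi x}-\hat\mu(\xi))$. For small $c_0=c_0(\xi)$, the function $G=c_04^{-|S|}\Re(\zeta^{y_0}\theta\exp(i\xi\sum_{j\in S}x_j))$ lies in $\G_p$, and $\|F-G\|\le Cc_0|\hat\mu(\xi)|$. By the Riemann--Lebesgue lemma we can fix $\xi$ so large that $C_0\|F-G\|^2\le v_0/32$.
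\end{itemize}
In each case the regression algorithm with $\epsilon=v_0/32$ returns, with probability at least $2/3$, a function with $\|\hat F-F\|^2\le v_0/16$. We clip it to $[-1,1]$. For $V\subseteq[p]$ consider
\[
\tfrac12\E\big[(\hat F(\X)-\hat F(\X^V))^2\big]=\|\hat F-\hat F_{[p]\setminus V}\|^2.
\]
Since $F=\Pi_SF$, this is at most $v_0/16$ if $V\cap S=\emptyset$ and at least $9v_0/16$ otherwise. The two cases are distinguished with error probability $p^{-1}$ by $O(\log p)$ evaluations of $\hat F$. Bisection finds $S$, and hence $a$, with $O(\log p)$ such tests.

Any candidate $a'$ can be checked on $O(\log p)$ new observations, because $\E\zeta^{y-a'\cdot b}$ equals $\theta$ for $a'=a$ and zero otherwise. We repeat the whole trial a constant number of times and abort trials which exceed their time bound. This proves (b) and the lower bound in (a).

\medskip\noindent\emph{From regression to parities.} Fix $\epsilon'>0$. Let $G\in\G$ and $A\subseteq[s]$ satisfy $\|G-G_A\|^2\ge\epsilon'$. By Lemma~\ref{lem:mod}(b) and $\omega_\kappa(0)=0$, we have $\Delta_TG_{A\cup T}\ne0$ for some $T\subseteq[s]\setminus A$ with $1\le|T|\le\kappa$. By uniqueness of Fourier transforms of finite signed measures, there are frequencies $\xi_j$ with
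\begin{equation}\label{eq:witness}
\E\Big[G\prod_{j\in A}\e^{i\xi_jX_j}\prod_{j\in T}\psi_{\xi_j}(X_j)\Big]\ne0.
\end{equation}
The set of such pairs $(G,A)$ is compact, and \eqref{eq:witness} is continuous in $G$. Hence there are a finite set $\Xi\subset\R$ and $\eta>0$ such that, for every such pair, the expectation has modulus at least $2\eta$ for some $T$ and some $\xi_j\in\Xi$.

Now let $F\in\G(S)$ with $|S|=s$. We maintain a set $A\subseteq S$, starting from $\emptyset$. In one round, draw $\xi_1,\dots,\xi_p$ uniformly from $\Xi$. Convert each observation $(\X,Y)$ into $(b,y)\in\mathbb F_3^p\times\mathbb F_3$ with conditionally independent entries such that $b_j$ is uniform for $j\in A$ and
\[
\E[\zeta^{-b_j}\mid\X,Y]=\psi_{\xi_j}(X_j)\quad(j\notin A),\qquad\E[\zeta^y\mid\X,Y]=\frac Y2\prod_{j\in A}\e^{i\xi_jX_j}.
\]
Then $b$ is uniform, and $\Gamma(a)=\E\zeta^{y-a\cdot b}$ vanishes unless $a$ is supported in $S\setminus A$. If $\|F-F_A\|^2\ge\epsilon'$, then with probability at least $|\Xi|^{-s}$ the indicator vector $a^*$ of the set $T$ above has $|\Gamma(a^*)|\ge\eta$.

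We isolate this coefficient by a random projection, following Feldman et al.\ (2009). Draw $P\in\mathbb F_3^{(s+1)\times p}$ and $u\in\mathbb F_3^{s+1}$ uniformly. For each observation draw a new uniform $w\in\mathbb F_3^{s+1}$ and put $(b',y')=(b+P^\top w,\ y+u\cdot w)$. Then $b'$ is uniform and
\[
\E\zeta^{y'-a\cdot b'}=\Gamma(a)\mathbf 1_{\{Pa=u\}}.
\]
At most $3^s$ of the $\Gamma(a)$ are non-zero, and the events $\{Pa=u\}$ are pairwise independent. So with probability at least $\frac233^{-s-1}$, exactly the coefficient at $a^*$ survives. In that case $\E[\zeta^{y'-a^*\cdot b'}\mid b']=\Gamma(a^*)$. Thus $y'-a^*\cdot b'$ is independent of $b'$, and we have an instance of the noisy $\kappa$-parity problem.

Run the parity algorithm within its time bound. If its output $a$ has an empirical value $|\Gamma(a)|>\eta/2$ on $O(\log p)$ new observations, add the support of $a$ to $A$. With probability tending to one, only variables in $S$ are added. As long as $\|F-F_A\|^2\ge\epsilon'$, each round enlarges $A$ with probability bounded away from zero. After a constant number of rounds we thus have $\|F-F_A\|^2<\epsilon'$ with probability at least $0.9$.

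If $\epsilon'$ is a small multiple of $\epsilon$, then by \eqref{eq:fit2} the fit $\hat H_A$ from $O(\log p)$ new observations has risk at most $\epsilon$ with probability at least $0.9$. This proves the upper bound in (a).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{Lower bounds.} For $\xi\ge1$ and small $c$, the function $G=c\,\xi^{-\alpha}\cos(\xi\sum_{j\le s}x_j)$ lies in $\G$. For $|U|\le t$ we have $|G_U|\le\xi^{-\alpha}|\hat\mu(\xi)|^{s-t}$. For large $\xi$ it follows that
\[
\Var_t(G)\le C\xi^{-2\alpha}|\hat\mu(\xi)|^{2(s-t)},\qquad\Var(G)\ge c\,\xi^{-2\alpha}.
\]
Take $\xi^2=2\log(1/v)$ in (a) and $\xi^{2\alpha+2\beta(s-t)}=C/v$ in (b).

\medskip
For the upper bounds let $G=f(\Theta\,\cdot)\in\G$ with $\Var_t(G)\le v$, and write $\X$ for $\X_{[s]}$. By the singular value decomposition we may assume $\Theta\Theta^\top=I_d$. We subtract $\E G$ from $f$, so that $|f|\le2$ and $\|G_T\|^2\le v$ for $|T|\le t$. Let $\Theta_B$ be the submatrix with columns in $B$.

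Fix a smooth kernel $K$, supported in the unit ball of $\R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. For $K_h=h^{-d}K(\cdot/h)$ and $h\le1$, Taylor's formula gives
\begin{equation}\label{eq:kernel}
\|f-K_h*f\|_\infty\le Ch^\alpha,\qquad\|D^{\lceil\alpha\rceil}(K_h*f)\|_\infty\le Ch^{\alpha-\lceil\alpha\rceil}.
\end{equation}

\medskip\noindent\emph{Upper bound in (a).} Expand $f=\sum_{k\ge1}f_{[k]}$ by Hermite degree in $L^2(\mathrm N(0,I_d))$. For smooth $g$ we have
\[
\E\|D^bg\|_{\rm HS}^2=\sum_kk(k-1)\cdots(k-b+1)\|g_{[k]}\|^2.
\]
Apply this with $g=K_h*f$, $b=\lceil\alpha\rceil$ and $h=N^{-1/2}$, where $N\ge b$. By \eqref{eq:kernel}, $\sum_{k>N}\|f_{[k]}\|^2\le CN^{-\alpha}$.

By the Cauchy--Binet formula, some $B$ with $|B|=d$ has $\det(\Theta_B)^2\ge2^{-s}$. The singular values $\varrho_i$ of $\Theta_B$ are at most one, so $\varrho_i^2\ge2^{-s}$ for all $i$. After rotating each of them, the standard Gaussian vectors $\Theta\X$ and $\X_B$ consist of independent pairs with correlations $\varrho_i$. Conditioning on $\X_B$ then maps the orthonormal Hermite polynomial with index $(k_i)$ in $\Theta\X$ to $\prod_i\varrho_i^{k_i}$ times the same polynomial in $\X_B$. Hence
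\[
v\ge\|G_B\|^2\ge2^{-sN}\sum_{k\le N}\|f_{[k]}\|^2,\qquad\text{and so}\qquad\Var(G)\le2^{sN}v+CN^{-\alpha}.
\]
Take $N=\lfloor\log_2(1/v)/(2s)\rfloor$.

\medskip\noindent\emph{Upper bound in (b).} The density $\rho$ of $\mu$ is a convolution of $\beta/2$ Laplace densities. It equals $\e^{-|x|}$ times a polynomial in $|x|$ of degree $\beta/2-1$ with positive coefficients. Thus
\begin{equation}\label{eq:rho}
c\,\e^{-|x|}\le\rho(x)\le C(1+|x|)^\beta\e^{-|x|}.
\end{equation}
Moreover, $(1-\partial^2)^{\beta/2}\rho$ is the Dirac measure at zero. For $T\subseteq[s]$ with $|T|=t$ put $g_T(u)=\E f(u+\Theta_{T^c}\X_{T^c})$, so that $G_T=g_T(\Theta_T\X_T)$. If $\partial_j$ is the derivative along the $j$-th column of $\Theta$, then
\[
K_h*f=\Big(\prod_{j\notin T}(1-\partial_j^2)^{\beta/2}K_h\Big)*g_T.
\]
By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, for every $u$ and every $T$,
\begin{equation}\label{eq:deconv}
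f(u)^2\le Ch^{2\alpha}+Ch^{-2\beta(s-t)-d}\int_{|y-u|\le h}g_T(y)^2\,\dd y.
\end{equation}
We control $g_T$ only under the law of $\Theta_T\X_T$, whose tails may be lighter than those of $\Theta\X$. We therefore let $T$ depend on $u$. Put $\Lambda=\log(1/v)$ and $N(u)=\min\{|x|_1\mid\Theta x=u\}$, where $|\cdot|_1$ is the $\ell^1$-norm.

\begin{lem}\label{lem:basis}
Let $\Lambda$ exceed a constant depending only on $s$. There is $M\in[1,\Lambda^C]$ such that for every $u$ with $N(u)\le2\Lambda$ there is $B\subseteq[s]$ with $|B|=d$, $\Theta_B$ invertible and
\[
|\Theta_B^{-1}y|_1\le N(u)+4\sqrt s\qquad\text{whenever }|y-u|\le2/M.
\]
\end{lem}

The event $\{|\X|_1>2\Lambda\}$ has probability at most $\e^{-\Lambda}\E\e^{|\X|_1/2}=Cv$. Let $w$ be the density of the law of $\Theta\X$ restricted to the complementary event. Integrating \eqref{eq:rho} over $\{x\mid\Theta x=u,\ |x|_1\le2\Lambda\}$ gives
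\[
w(u)\le\Lambda^C\e^{-N(u)}\mathbf 1_{\{N(u)\le2\Lambda\}}.
\]
Given $u$ with $N(u)\le2\Lambda$, take $B$ from Lemma~\ref{lem:basis} and any $T\supseteq B$ with $|T|=t$. Since $|\det\Theta_B|\le1$, the density of $\Theta_B\X_B$ is at least $c\,\e^{-N(u)}$ within distance $2/M$ of $u$. Also $\mathbb P(|\X_{T\setminus B}|\le1/M)\ge\Lambda^{-C}$. Hence the density of $\Theta_T\X_T$ is at least $\Lambda^{-C}w(u)$ within distance $1/M$ of $u$.

Let $h=v^{1/(2\alpha+2\beta(s-t))}$, which is at most $1/M$ for small $v$. Then \eqref{eq:deconv} implies, for all $u$,
\[
f(u)^2w(u)\le Ch^{2\alpha}w(u)+\Lambda^Ch^{-2\beta(s-t)-d}\sum_{|T|=t}\E\big[G_T^2\,\mathbf 1_{\{|\Theta_T\X_T-u|\le h\}}\big].
\]
Integrating over $u$ gives $\Var(G)\le Cv+Ch^{2\alpha}+\Lambda^Ch^{-2\beta(s-t)}v$, which is the claim.\hfill$\square$

\subsection{Proofs of auxiliary lemmata}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
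(a) If $x>v$ and $\Var_t(G)\le x$, then $\sqrt{v/x}\,G\in\G$ is admissible for $\omega_t(v)$. Together with monotonicity this gives the first inequality. The second follows with $x=1$, since $\omega_t(1)=\max_{G\in\G}\Var(G)>0$. The limit follows from the compactness of $\G$ in $L^2$.

(b) Fixing the variables in $A$ at $\X_A$ gives a random element $G'$ of $\G$. It satisfies $\E\Var(G')=\|G-G_A\|^2$ and $\E\Var_t(G')=V_t(G,A)=:V$. If $V>0$, part (a) gives $\Var(G')\le(1+\Var_t(G')/V)\,\omega_t(V)$, and we take expectations. If $V=0$, then $\Var(G')\le\omega_t(0)$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
By Assumption~\ref{ass}, $\E|Z|^k\le k!\,C_1^k\,\E D^2$ for $k\ge2$, where $C_1$ depends only on $B$ and $\sigma$. For $|u|\le1/(2C_1)$ it follows that
\[
\E\e^{u(Z-\E Z)}\le\exp\Big(\sum_{k\ge2}\frac{|u|^k\E|Z|^k}{k!}\Big)\le\exp(2C_1^2u^2\,\E D^2).
\]
Apply Chernoff's bound with $u=\pm\lambda_0$, where $\lambda_0=(2C_1)^{-1}\wedge b(2C_1^2)^{-1}$.
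\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $H\in\mathcal H(U)$ and $F_0\in\{F,F_U\}$. The variable $Z=(Y-H)^2-(Y-F_0)^2$ has mean $\|H-F_0\|^2$ and satisfies the conditions of Lemma~\ref{lem:bern} with $D=H-F_0$ and $B=B(s,\bar\alpha)$. We take $b=1/2$, which fixes $\lambda_0$, and $x=\log(1/\pi_U(H))+(s+3)\ell$. There are at most $(\e p)^s$ sets $U$. So with probability at least $1-\delta/4$, for all $U$, $H$ and $F_0$,
\[
\tfrac12\|H-F_0\|^2-\frac{C\ell}n\le\crit(H)-R_n(F_0)\le\tfrac32\|H-F_0\|^2+\frac2\lambda\log\frac1{\pi_U(H)}+\frac{C\ell}n.
\]
By Jensen's and Markov's inequalities, $\frac1n\sum_{i\le n}|Y_i|\le1+\sigma\log(8/\delta)$ with probability at least $1-\delta/4$. The error in \eqref{eq:opt} is then at most $C\ell/n$. Both claims follow, with $F_0=F_U$ and $F_0=F$ respectively, once we find for every $G\in\G(U)$ some $H\in\mathcal H(U)$ with
\[
\|H-G\|^2+\frac1n\log\frac1{\pi_U(H)}\le Cr_n.
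\]
Take $d_l'=d_l$ and the minimising $R,M$ from $r_n$. Round the entries of $\Theta_l$, and replace $f_l$ on each cube by its Taylor polynomial of degree $\lceil\alpha\rceil-1$ with rounded coefficients. If $|x_j|<R$ for all $j\in U$, rounding moves $\Theta_lx_U$ by at most $C/n$, so $|H(x)-G(x)|\le C(M^{-\alpha}+n^{-1})$. Elsewhere $|H-G|\le C$. Counting parameters gives $\log(1/\pi_U(H))\le C(RM)^d\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Suppose $h\ne0$. Among the points where $h$ does not vanish, take one with the least number $r\ge1$ of non-zero coordinates, and restrict $h$ to these coordinates. We obtain a non-zero function on $\R^r$, again called $h$, which vanishes on each hyperplane $e_j^\perp$.

For a linear subspace $W$ of a Euclidean space, let $\mathcal B(W)$ be the space of bounded functions which are invariant under translations by $W^\perp$. Then $h\in\sum_l\mathcal B(V_l)$ for subspaces $V_l\subseteq\R^r$ with $\dim V_l\le d_l$. We show that
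\begin{equation}\label{eq:kraft}
\sum_l2^{\dim V_l}\ge2^r,
\end{equation}
which contradicts the hypothesis.

\emph{Step 1. If $g_0+\dots+g_k=0$ with $g_i\in\mathcal B(W_i)$, then $g_0\in\sum_{i\ge1}\mathcal B(W_0\cap W_i)$.} This is the periodic decomposition property of bounded functions, cf.\ Laczkovich \& R\'ev\'esz (1990); we include the argument. The abelian group $W_i^\perp$ carries a translation-invariant mean on all bounded functions. Let $M_ig(x)$ be the mean of $y\mapsto g(x+y)$. The linear operator $M_i$ maps into $\mathcal B(W_i)$ and is the identity on that space. It commutes with translations and so preserves every $\mathcal B(W)$. Thus $(I-M_k)\cdots(I-M_1)$ annihilates $g_1,\dots,g_k$, and hence $g_0$. Telescoping gives
\[
g_0=\sum_{i=1}^kM_i(I-M_{i-1})\cdots(I-M_1)g_0,
\]
and the $i$-th term lies in $\mathcal B(W_0)\cap\mathcal B(W_i)=\mathcal B(W_0\cap W_i)$.

\emph{Step 2.} Consider all representations $h=\sum_{W\in\mathcal W}h_W$ with $h_W\in\mathcal B(W)$, where $\mathcal W$ is a finite set of subspaces, each contained in some $V_l$. Choose one for which the largest dimension is minimal and, subject to this, is attained by the fewest members. Let $\mathcal W^*$ be the set of these members. Their dimension is positive, since $h$ is not constant. We claim that for each $W\in\mathcal W^*$ and $j\in[r]$ there are $W'\in\mathcal W^*$ and an affine bijection $\Phi\colon W\to W'$ such that
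\begin{equation}\label{eq:partner}
\Phi(\xi)-\xi\text{ is a non-zero multiple of $e_j$ for Lebesgue-almost every }\xi\in W.
\end{equation}

If $e_j\in W$, take $W'=W$ and $\Phi(\xi)=\xi+e_j$. Otherwise the orthogonal projection $P$ onto $e_j^\perp$ is injective on $W$. In the Euclidean space $e_j^\perp$, the restriction of $h_{W'}$ belongs to $\mathcal B(PW')$, and these restrictions sum to zero. By Step 1,
\[
h_W=\sum_{W'\in\mathcal W\setminus\{W\}}g_{W'}\quad\text{on }e_j^\perp,\qquad g_{W'}\in\mathcal B(PW\cap PW').
\]
As $e_j\notin W$, there is $u\in W^\perp$ with $u_j=1$. The map $Lx=x-x_ju$ takes values in $e_j^\perp$, and $h_W=h_W\circ L=\sum_{W'}g_{W'}\circ L$ on $\R^r$. For $z\in W$ we have $Lx\cdot Pz=Lx\cdot z=x\cdot z$. Hence
\[
g_{W'}\circ L\in\mathcal B(Z_{W'}),\qquad\text{where}\quad Z_{W'}=\{z\in W\mid Pz\in PW'\}.
\]
If all $Z_{W'}$ were proper subspaces of $W$, we could replace $W$ by them, contrary to minimality. So $PW\subseteq PW'$ for some $W'\ne W$. Comparing dimensions shows that $W'\in\mathcal W^*$ and that $P$ maps both $W$ and $W'$ bijectively onto $PW$. Put $\Phi=(P|_{W'})^{-1}P|_W$. Then $\Phi(\xi)-\xi\in\R e_j$, and the fixed points of $\Phi$ lie in the proper subspace $W\cap W'$ of $W$. This proves \eqref{eq:partner}.

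\emph{Step 3.} Let $E_j$ be the span of $e_1,\dots,e_j$, with $E_0=\{0\}$, and put
\[
N_j(\xi)=\sum_{l=1}^m2^{\dim(V_l\cap(\xi+E_j))},
\]
where an empty intersection contributes zero. If $\xi'-\xi$ is a non-zero multiple of $e_j$, then $\xi+E_{j-1}$ and $\xi'+E_{j-1}$ are disjoint parallel hyperplanes in $\xi+E_j$. An affine subspace of $\xi+E_j$ either meets at most one of them, or meets both in one dimension less than its own. Therefore
\[
N_j(\xi)\ge N_{j-1}(\xi)+N_{j-1}(\xi').
\]
We have $N_0\ge1$ on every $W\in\mathcal W^*$, and affine bijections preserve null sets. By \eqref{eq:partner} and induction, $N_j\ge2^j$ almost everywhere on every $W\in\mathcal W^*$. For $j=r$ this is \eqref{eq:kraft}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Call $B$ a basis if $|B|=d$ and $\Theta_B$ is invertible. There are at most $2^s$ bases. So for some $M\in\{\Lambda^{2i}\mid0\le i\le2^s\}$, no basis has $\|\Theta_B^{-1}\|_{\rm op}\in(M,M\Lambda^2]$. Call a basis good if $\|\Theta_B^{-1}\|_{\rm op}\le M$.

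The function $N$ is a norm with $N(y)\le|\Theta^\top y|_1\le\sqrt s|y|$. Let $|u'-u|\le1/M$, so that $N(u')\le N(u)+\sqrt s\le3\Lambda$. The linear programme defining $N(u')$ has a basic optimal solution, that is, $|\Theta_B^{-1}u'|_1=N(u')$ for some basis $B$. If $B$ is not good, the least singular value of $\Theta_B$ is below $(M\Lambda^2)^{-1}$. Then $u'$ lies within distance $3/(M\Lambda)$ of a hyperplane which depends only on $B$.

For large $\Lambda$, a comparison of volumes shows that $2^s$ such slabs cannot cover a ball of radius $1/M$. So we can choose $u'$ such that $B$ is good. For $|y-u|\le2/M$ we conclude that
\[
|\Theta_B^{-1}y|_1\le N(u')+\sqrt d\,M|y-u'|\le N(u)+4\sqrt s.\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Abbe, E., Boix-Adser\`a, E. \& Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.

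Agrawal, M., Saha, C. \& Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas. \emph{Proceedings of STOC}.

Alquier, P. \& Biau, G. (2013). Sparse single-index model. \emph{Journal of Machine Learning Research}, 14, 243--280.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. \& Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{Proceedings of STOC}.

Chen, S., Wu, B., Lu, M., Yang, Z. \& Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Dales, H. G. (2000). \emph{Banach Algebras and Automatic Continuity}. Oxford University Press.

Damian, A., Pillaud-Vivien, L., Lee, J. D. \& Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{Proceedings of COLT}.

Donoho, D. L. \& Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19.

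Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19.

Fan, J. \& Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society B}, 70.

Feldman, V., Gopalan, P., Khot, S. \& Ponnuswami, A. K. (2009). On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 39.

Joshi, N., Misiakiewicz, T. \& Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45.

Klivans, A. \& Kothari, P. (2014). Embedding hard learning problems into Gaussian space. \emph{Proceedings of APPROX/RANDOM}.

Laczkovich, M. \& R\'ev\'esz, Sz. Gy. (1990). Decompositions into the sum of periodic functions belonging to a given Banach space. \emph{Acta Mathematica Hungarica}, 55.

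Latourelle-Vigeant, H. \& Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Mattner, L. (1993). Some incomplete but boundedly complete location families. \emph{Annals of Statistics}, 21.

Nyman, B. (1950). \emph{On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces}. Thesis, Uppsala.

Ranestad, K. \& Schreyer, F.-O. (2011). On the rank of a symmetric form. \emph{Journal of Algebra}, 346.

Song, M. J., Zadik, I. \& Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Advances in Neural Information Processing Systems}, 34.

Steffen, M. F. (2023). PAC-Bayes bounds for high-dimensional multi-index models with unknown active dimension. arXiv:2303.13474.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62.

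Wiener, N. (1932). Tauberian theorems. \emph{Annals of Mathematics}, 33.

Yang, Z., Balasubramanian, K. \& Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

\endgroup
\end{document}
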